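# Error bounds without an ensemble boundedness assumption in ensemble Kalman filtering for the partially observed Lorenz 96 model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ensemble Kalman filter (EnKF) estimates the state of a chaotic system from noisy partial observations. For the Lorenz 96 model with $J$ sites, known uniform-in-time error bounds use $2J/3$ sensors, and they either assume that the ensemble stays in a fixed ball or project it onto one. We prove bounds for the perturbed observation EnKF that need neither device and use only $\lfloor J/2\rfloor+1$ suitably placed sensors. They hold for every initial ensemble and every noise realization, provided that the observation interval $\tau$ is small. They cover constant additive inflation with covariance projection and an adaptive additive inflation without it. For constant inflation without projection, they hold with high probability over exponentially long times when the noise and the initial error are small relative to the inflation. For the projected method with $2J/3$ sensors and noise variance $r^2$ in a bounded range, a tuned inflation gives mean squared error $O(\tau r^2)$. This order is optimal for forcing $F\ge2$. Finally, for even $J$, $F>2$ and small $\tau$, observing only every other site can fail to give $O(r^2)$ accuracy at fixed inflation.

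## 1. Introduction

We consider state estimation for a chaotic system of which only some components are measured. The ensemble Kalman filter (EnKF) corrects a model prediction with a gain computed from an ensemble covariance $\widehat P_n$. Since this matrix may be singular, it is commonly inflated to $\widehat P_n+\alpha^2I$. A filter is called accurate if its long-time mean squared error is of the order of the noise variance $r^2$.

For fully observed nonlinear systems, accuracy of the EnKF is proved in [8, 13]. For linear Gaussian models, recent time-uniform results allow partial observations [3, 4]. Less is known for partially observed nonlinear systems. Law et al. [9] treat 3DVar for the Lorenz 96 model when two out of every three sites are observed, which is called the $2/3$-pattern. Biswas and Branicki [1] treat continuous-time EnKFs for the Navier–Stokes equations with a projected covariance. Sanz-Alonso and Waniorek [11] prove accuracy of a square-root EnKF that projects every member onto an absorbing ball. They need large inflation, an ensemble at least six times the observation dimension, and a squeezing property, which holds for the Lorenz 96 model under the $2/3$-pattern.

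The closest work is that of Takeda [12, Theorems 3.1 and 3.5]. For the perturbed observation (PO) method [2] under the $2/3$-pattern, with or without covariance projection, he obtains

$$\limsup_{n\to\infty}\mathbb E\|\delta_n^{(k)}\|^2\le \frac{4N_yr^2}{1-\theta}\tag{1.1}$$

for a small observation interval $\tau$ and large $\alpha$. Here $\delta_n^{(k)}$ is the error of the $k$th member and $N_y$ is the number of sensors. This result leaves three issues.

- It assumes that all members stay in a fixed ball for all time. With Gaussian noise this event has probability zero (Remark 2.1).
- Its proof gives $\theta\ge e^{-\tau}$, so the bound deteriorates as observations become more frequent.
- Its extension to the $1/2$-pattern, in which every other site is observed, is left open in [12].

This study addresses these issues as follows.

1. **We remove the boundedness assumption and reduce the sensor count to $\lfloor J/2\rfloor+1$.** The bound is pathwise and allows any ensemble size and any ratio $\alpha/r>0$, for $\tau$ small depending on that ratio. The projected method needs no modification (Theorem 3.1). The non-projected method needs an adaptive inflation to obtain the bound for all time (Theorem 3.4). With constant inflation, a global bound of this form is false (Proposition 3.5).
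2. **We sharpen (1.1).** For these two methods, at fixed $\alpha$ and as $r\to0$, the factor $1/(1-\theta)$ can be replaced by $1+O(\tau)$, and $4N_y$ cannot be lowered (Corollary 3.6). For the projected method under the $2/3$-pattern and bounded $r$, a choice $\alpha^2\asymp\tau r^2$ gives error $O(\tau r^2)$ (Theorem 4.1). For $F\ge2$, no estimator has a better worst-case order (Proposition 4.5).
3. **We settle the $1/2$-pattern for these methods at fixed $\alpha$, small $\tau$ and $F>2$.** They are $O(r^2)$-accurate for all true trajectories in an absorbing ball if and only if $J$ is odd. For even $J$, one additional sensor suffices (Section 4.2).

Several ingredients come from earlier work. Estimating observed and unobserved errors separately goes back to [6, 9]. Our sensor condition says that the sensors meet every feedback cycle of the model. Fiedler et al. [5] showed that such sets determine the dynamics of dissipative networks. The adaptive inflation, and the energy splitting in Lemma 3.2, are adapted from Tong, Majda and Kelly [14], who prove boundedness and ergodicity rather than accuracy. Almost sure bounds under unbounded noise were obtained for a scheme without an ensemble in [10].

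Section 2 defines the model and the filters. Section 3 gives the main error bounds. Section 4 studies the $2/3$- and $1/2$-patterns more closely, and Section 5 discusses limitations.

## 2. Filtering problem and algorithm

### 2.1. Notations

We write $|\cdot|$ for the Euclidean norm and the induced operator norm, and $\preceq$ for the order of symmetric matrices. The standard basis of $\mathbb R^J$ is $(\phi_j)$, and $\mathbf 1=(1,\dots,1)^\top$. For a random vector $Z$, we set $|Z|_{L^s}=(\mathbb E|Z|^s)^{1/s}$. Site indices are taken modulo $J$.

### 2.2. State space model

For $J\ge4$ and $F\in\mathbb R$, the Lorenz 96 model is

$$\frac{du}{dt}=\mathcal B(u,u)-u+F\mathbf 1,\qquad \mathcal B(x,y)^j=(x^{j+1}-x^{j-2})\,y^{j-1}.\tag{2.1}$$

The bilinear term satisfies $|\mathcal B(x,y)|\le2|x||y|$ and $x\cdot\mathcal B(x,x)=0$.

Throughout, we fix $\rho\ge\max\{1,\sqrt{2J}|F|\}$ and take $0<\tau\le1/(4\rho)$. Let $\Psi_t$ be the flow of (2.1) and $\Psi=\Psi_\tau$. The true state is $u_n=\Psi(u_{n-1})$, with deterministic $|u_0|\le\rho$. The following estimates are standard (cf. [9]), and a proof is given in Appendix B.

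**Lemma 2.1.** *Let $v,w$ solve (2.1), and let $d=v-w$. Then*

$$|v(t)|^2\le e^{-t}|v(0)|^2+(1-e^{-t})\rho^2,\qquad \frac12\frac{d}{dt}|d|^2=-|d|^2-w\cdot\mathcal B(d,d).\tag{2.2}$$

*Hence $|d(t)|\le e^{2Qt}|d(0)|$ whenever $Q\ge\max\{|w(0)|,\rho\}$. In particular, $|u_n|\le\rho$, and*

$$|\Psi_t(v)-\Psi_t(u)|\le2|v-u|\qquad(v\in\mathbb R^J,\ |u|\le\rho,\ 0\le t\le\tau).\tag{2.3}$$

We divide the sites into a nonempty observed set $\mathcal O$ of size $N_y$ and a nonempty unobserved set $\mathcal U$. Let $\Pi$ be the coordinate projection onto $\mathcal O$, and let $\Pi^\perp=I-\Pi$. As in [12], we set $\|v\|^2=|v|^2+|\Pi v|^2$. Identifying the observation space with $\operatorname{ran}\Pi$, we observe

$$y_n=\Pi u_n+\xi_n,\qquad \xi_n\overset{\text{i.i.d.}}{\sim}\mathcal N(0,r^2I),\quad r>0.$$

**Definition 2.1.** The pattern is *admissible* if no two neighboring sites are both unobserved and some two neighboring sites are both observed. It is *separated* if distinct unobserved sites have cyclic distance at least three.

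The $2/3$-pattern is separated, and separated patterns are admissible. The $1/2$-pattern observes the odd sites in $\{1,\dots,J\}$. It is admissible for odd $J$. For even $J$, it becomes admissible when any one site is added. In both cases we obtain an admissible pattern with $N_y=\lfloor J/2\rfloor+1$.

For an admissible pattern and $j\in\mathcal U$, let $h(j)$ be the largest integer $l\ge0$ such that $j,j-2,\dots,j-2l\in\mathcal U$. It is finite, because steps of length two cannot pass a neighboring pair of observed sites. We set $h=\max_jh(j)$.

### 2.3. The ensemble Kalman filter

**Definition 2.2.** Let $m\ge2$ and $\alpha>0$. Given members $v_{n-1}^{(1)},\dots,v_{n-1}^{(m)}$, the PO method performs two steps.

(I) *Prediction.* Set $\widehat v_n^{(k)}=\Psi(v_{n-1}^{(k)})$. Let $\widehat P_n$ be the sample covariance of these vectors, normalized by $m-1$.

(II) *Analysis.* Draw $\xi_n^{(k)}\sim\mathcal N(0,r^2I)$ and set

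$$v_n^{(k)}=\widehat v_n^{(k)}+\widehat P_n^\alpha\Pi\,(\Pi\widehat P_n^\alpha\Pi+r^2I)^{-1}\big(y_n+\xi_n^{(k)}-\Pi\widehat v_n^{(k)}\big).$$

All noises and the initial ensemble are mutually independent. With $B_n=\Pi^\perp\widehat P_n\Pi$ and a parameter $\epsilon>0$, we consider three inflated covariances.

| Method | $\widehat P_n^\alpha$ | Inflation |
|---|---|---|
| add-proj | $\Pi(\widehat P_n+\alpha_n^2I)\Pi$ | $\alpha_n=\alpha$ |
| add | $\widehat P_n+\alpha_n^2I$ | $\alpha_n=\alpha$ |
| add-adapt | $\widehat P_n+\alpha_n^2I$ | $\alpha_n^2=\max\{\alpha^2,\lvert B_n\rvert/\epsilon\}$ |

The first two methods are those of [12]. We write

$$\delta_n^{(k)}=v_n^{(k)}-u_n,\qquad \widehat\delta_n^{(k)}=\widehat v_n^{(k)}-u_n,\qquad \eta_n^{(k)}=\xi_n+\xi_n^{(k)},\qquad \gamma=\frac{\alpha^2}{\alpha^2+r^2},$$

and let $\mathcal F_n$ be generated by the initial ensemble and the noises up to time $n$. With $A_n=\Pi\widehat P_n\Pi$ acting on $\operatorname{ran}\Pi$, the analysis step reads

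$$\delta_n^{(k)}=\widehat\delta_n^{(k)}+(G_n+L_n)\big(\eta_n^{(k)}-\Pi\widehat\delta_n^{(k)}\big),\tag{2.4}$$

where

$$G_n=I-r^2\big(A_n+(\alpha_n^2+r^2)I\big)^{-1},\qquad L_n=B_n\big(A_n+(\alpha_n^2+r^2)I\big)^{-1},$$

except that $L_n=0$ for add-proj. These formulas and (2.3) give

$$\gamma I\preceq G_n\preceq I,\qquad |L_n|\le\frac{|B_n|}{\alpha_n^2},\qquad |B_n|\le\operatorname{tr}\widehat P_n\le8\max_k|\delta_{n-1}^{(k)}|^2.\tag{2.5}$$

**Remark 2.1.** Given $\mathcal F_{n-1}$, the vector $\Pi v_n^{(k)}$ is Gaussian with covariance $2r^2G_n^2\succeq2r^2\gamma^2I$. The conditional probability of $|v_n^{(k)}|\le\rho$ is therefore at most a constant less than one. Hence the ensemble leaves this ball almost surely.

## 3. Error analysis

For an admissible pattern and $g\in(0,1)$, define

$$X=\frac{290\rho^2}{g},\quad D=40\rho(2X)^h,\quad \tau_0=\Big(\frac{g}{128XD}\Big)^2,\quad \epsilon_\tau=\frac{g\sqrt\tau}{32D},\quad R=\frac{4\rho}{\sqrt\tau}.\tag{3.1}$$

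### 3.1. Error bound with the covariance projection

**Theorem 3.1 (Projected PO method).** *Let the pattern be admissible, $g\in(0,1)$ and $\tau\le\tau_0$. There are $C\ge1$ and $\theta\in(0,1)$, depending only on $J,\rho,g,\tau$, with the following property. For all $m\ge2$, all $\alpha,r$ with $\gamma\ge g$, every initial ensemble and every noise realization, add-proj satisfies*

$$|\delta_n^{(k)}|\le C\theta^n|\delta_0^{(k)}|+C\sum_{i=1}^n\theta^{n-i}|\eta_i^{(k)}|\tag{3.2}$$

*for all $n$ and $k$. Consequently,*

$$\mathbb E\|\delta_n^{(k)}\|^2\le4C^2\theta^{2n}\,\mathbb E\|\delta_0^{(k)}\|^2+\frac{8C^2}{(1-\theta)^2}N_yr^2.\tag{3.3}$$

The gains depend on the whole ensemble, so we treat them as arbitrary sequences. Consider the deterministic recursion

$$v_n=\widehat v_n-(G_n+L_n)\Pi(\widehat v_n-u_n)+w_n,\qquad \widehat v_n=\Psi(v_{n-1}).\tag{3.4}$$

Here $w_n\in\mathbb R^J$ is arbitrary, $G_n$ is symmetric on $\operatorname{ran}\Pi$, the map $L_n$ sends $\operatorname{ran}\Pi$ into $\ker\Pi$, and

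$$gI\preceq G_n\preceq I,\qquad |L_n|\le\epsilon_\tau.\tag{3.5}$$

Energy dissipation confines the undisturbed recursion only to a ball of radius $O(\tau^{-1/2})$. However, a solution in that ball moves by $O(1)$ during one observation interval. This bounds its observed part independently of $\tau$.

**Lemma 3.2.** *Under (3.5), every solution of (3.4) satisfies*

$$|v_n|\le R+e^{-n\tau/4}|v_0|+\sum_{i=1}^n|w_i|.\tag{3.6}$$

*If $w_n\equiv0$ and $|v_0|\le Q$, there is $n_*=n_*(Q,\rho,g,\tau)$ such that*

$$|v_n|\le2R,\qquad |\Pi v_n|\le146\rho^2/g\qquad(n\ge n_*).\tag{3.7}$$

Errors at unobserved sites interact only along chains $j-2\to j$, and the coefficient of each interaction is an observed component. We therefore use on $\ker\Pi$ the norm

$$|q|_*^2=\sum_{j\in\mathcal U}(2X)^{-2h(j)}(q^j)^2,\qquad |q|_*\le|q|\le(2X)^h|q|_*.$$

**Lemma 3.3.** *Let the pattern be admissible, $|u|\le\rho$, $|v|\le2R$ and $|\Pi v|\le146\rho^2/g$. Put*

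$$a=|\Pi(v-u)|,\qquad b=|\Pi^\perp(v-u)|_*,\qquad \bar a=a+D\sqrt\tau\,(a+b).$$

*Then $\widehat\delta=\Psi(v)-\Psi(u)$ satisfies*

$$|\Pi\widehat\delta|\le\bar a,\qquad |\Pi^\perp\widehat\delta|_*\le e^{-\tau/2}b+4X\tau\bar a.\tag{3.8}$$

Both lemmas are proved in Appendix B.

*Proof of Theorem 3.1.* We show that, under (3.5), the error $\delta_n=v_n-u_n$ of (3.4) satisfies

$$|\delta_n|\le C'\theta^n|\delta_0|+C'\sum_{i=1}^n\theta^{n-i}|w_i|,\tag{3.9}$$

with constants independent of the gains and of the true trajectory. Since $|I-(G_n+L_n)\Pi|\le2$, estimate (2.3) gives

$$|\delta_n|\le4|\delta_{n-1}|+|w_n|.\tag{3.10}$$

*Step 1: contraction without disturbances.* Let $w_n\equiv0$, and suppose that $v_{n-1}$ satisfies (3.7). Define $a,b,\bar a$ from $\delta_{n-1}$ as in Lemma 3.3, and set $\lambda=2(4X\tau+\epsilon_\tau)/g$. By (3.5) and (3.8),

$$|\Pi\delta_n|\le(1-g)\bar a,\qquad |\Pi^\perp\delta_n|_*\le e^{-\tau/2}b+\tfrac12\lambda g\bar a.$$

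Therefore

$$|\Pi^\perp\delta_n|_*+\lambda|\Pi\delta_n|\le\big(e^{-\tau/2}+\lambda D\sqrt\tau\big)b+\big(1-\tfrac g2+D\sqrt\tau\big)\lambda a.$$

The choices (3.1) give $\lambda D\sqrt\tau\le\tau/8$, $D\sqrt\tau\le g/4$ and $\tau\le g$. Also, $e^{-\tau/2}\le1-3\tau/8$. Hence the right-hand side is at most $(1-\tau/4)(b+\lambda a)$.

Set $Q=4(R+2\rho)$, and suppose that $|\delta_0|\le Q$. By Lemma 3.2, this contraction applies after a uniformly bounded number of steps, and (3.10) controls the earlier steps. We can thus choose $N=N(J,\rho,g,\tau)$ such that $e^{-N\tau/4}\le1/4$ and every undisturbed solution with $|\delta_0|\le Q$ satisfies $|\delta_N|\le|\delta_0|/2$.

*Step 2: disturbances.* Let $W=\sum_{i=1}^N|w_i|$. If $|\delta_0|>Q$, then (3.6) gives

$$|\delta_N|\le\rho+R+\tfrac14(|\delta_0|+\rho)+W\le\tfrac12|\delta_0|+W.$$

If $|\delta_0|\le Q$, let $v_n'$ be the undisturbed solution with the same initial value and the same gains. It is bounded by $Q'=R+Q+\rho$. Lemma 2.1 requires a bound on only one of the two solutions, so

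$$|v_n-v_n'|\le2e^{2Q'\tau}|v_{n-1}-v_{n-1}'|+|w_n|.$$

In both cases, we conclude that

$$|\delta_N|\le\tfrac12|\delta_0|+(2e^{2Q'\tau})^NW.$$

The same estimate holds on every later block of $N$ steps. Iterating it, and using (3.10) inside the last block, proves (3.9) with $\theta=2^{-1/N}$.

*Step 3: the filter.* Fix a noise realization and the gains that it produces. By (2.4) and (2.5), each member solves (3.4) with $L_n=0$ and $w_n=G_n\eta_n^{(k)}$. This gives (3.2), where we take $C=2C'$ for later use. Finally, (3.3) follows from Minkowski's inequality, $\|x\|^2\le2|x|^2$ and $\mathbb E|\eta_i^{(k)}|^2=2N_yr^2$. ∎

### 3.2. Error bound without the covariance projection

**Theorem 3.4 (Non-projected PO method).** *Assume the conditions of Theorem 3.1.*

*(i) The method add-adapt with $\epsilon=\epsilon_\tau$ satisfies (3.2) and (3.3), for every initial ensemble.*

*(ii) The method add satisfies (3.2) for all $n<T$, where $T=\inf\{n\ge1:|B_n|>\epsilon_\tau\alpha^2\}$. There is $c=c(J,\rho,g,\tau)>0$ such that, if $\max_k|\delta_0^{(k)}|\le c\alpha$ almost surely, then*

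$$\mathbb P(T\le n)\le nm\,2^{N_y/2}\exp\Big(-\frac{c^2\alpha^2}{8r^2}\Big).\tag{3.11}$$

*Proof.* For add-adapt, (2.5) implies (3.5). We apply (3.9) with $w_n=(G_n+L_n)\eta_n^{(k)}$, whose norm is at most $2|\eta_n^{(k)}|$. This proves (i).

When driven by the same noises, add and add-adapt coincide before time $T$. This gives the first claim of (ii). Choose $0<c\le(1-\theta)\sqrt{\epsilon_\tau/8}\,/C$, and suppose that $|\eta_i^{(k)}|\le c\alpha$ for all $i\le n$ and all $k$. By (i), the errors of add-adapt are at most $Cc\alpha/(1-\theta)$ up to time $n$. Then (2.5) gives $|B_i|\le\epsilon_\tau\alpha^2$ for $i\le n$, so $T>n$. Since $\mathbb E\exp(|\eta_i^{(k)}|^2/(8r^2))=2^{N_y/2}$, Markov's inequality and a union bound give (3.11). ∎

**Remark 3.1.** If all members stay in the ball of radius $\rho$, as assumed in [12], then $|B_n|\le2\rho^2$. Thus $T=\infty$ for $\alpha^2\ge2\rho^2/\epsilon_\tau$, and we recover both theorems of [12] up to constants. Estimate (3.2) uses no property of the noise distribution. In particular, the proof of (ii) gives $T=\infty$ for any noise sequence with $|\eta_i^{(k)}|\le c\alpha$.

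The restriction in (ii) cannot simply be deleted.

**Proposition 3.5.** *Fix any pattern and any $\tau,\alpha,r,m,u_0$. For the method add, there is no constant $C$ such that*

$$\max_k\mathbb E|\delta_1^{(k)}|^2\le C\big(1+\max_k|\delta_0^{(k)}|^2\big)$$

*for all deterministic initial ensembles.*

*Proof.* Solutions of (2.1) satisfy $\frac{d}{dt}|v|\ge-|v|-\rho$. Hence $\Psi$ is bijective and $|\Psi^{-1}(x)|\le e^\tau(|x|+\rho)$. Take $i\in\mathcal O$, $j\in\mathcal U$ and numbers $s_k$ with $\sum_ks_k=0$ and $\sum_ks_k^2=m-1$. Choose the initial ensemble so that

$$\widehat v_1^{(k)}=\Lambda\phi_i+s_k(\phi_i+\Lambda\phi_j).$$

The initial errors are $O(\Lambda)$ as $\Lambda\to\infty$. We have $L_1=\Lambda\phi_j\phi_i^\top/(1+\alpha^2+r^2)$, so the $j$th component of the analysis mean has expectation $\Lambda(u_1^i-\Lambda)/(1+\alpha^2+r^2)$. The left-hand side is therefore at least of order $\Lambda^4$. ∎

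### 3.3. The accurate observation limit

The experiments in [12] use $4N_yr^2$ as a reference value, obtained by discarding $\theta$ in (1.1). The next result justifies this value for small noise.

**Corollary 3.6.** *Let the pattern be admissible, $g\in(0,1)$ and $\tau\le\tau_0$. Fix $\alpha$ and $m$, and let the initial ensemble have finite sixth moments. For add-proj, and for add-adapt with $\epsilon=\epsilon_\tau$, as $r\to0$,*

$$4N_yr^2-O(r^3)\le\limsup_{n\to\infty}\mathbb E\|\delta_n^{(k)}\|^2\le4N_y(1+C_0\tau)r^2+O(r^3),$$

*where $C_0=128X^2(2X)^{2h}$ is independent of $\tau$.*

We use the following linearization, proved in Appendix B. Let $M_n$ be the Jacobian matrix of $\Psi$ at $u_{n-1}$.

**Lemma 3.7.** *For any pattern and each of the three methods,*

$$\delta_n^{(k)}=\Pi^\perp M_n\delta_{n-1}^{(k)}+\eta_n^{(k)}+e_n^{(k)},$$

*where, with $d=\max_l|\delta_{n-1}^{(l)}|$,*

$$|e_n^{(k)}|\le4d^2+\alpha^{-2}(r^2+8d^2)\big(|\eta_n^{(k)}|+2d\big).$$

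*Proof of Corollary 3.6.* For small $r$ we have $\gamma\ge g$. Linearizing (3.8) at $v=u$ gives, for $q\in\ker\Pi$ and $p\in\operatorname{ran}\Pi$,

$$|\Pi^\perp M_nq|_*\le(1-\tau/4)|q|_*,\qquad |\Pi^\perp M_np|_*\le8X\tau|p|.\tag{3.12}$$

Thus products of consecutive matrices $\Pi^\perp M_n$ decay exponentially. Define $z_0=0$ and $z_n=\Pi^\perp M_nz_{n-1}+\eta_n^{(k)}$. By (3.2), $\limsup_n|\delta_n^{(l)}|_{L^6}=O(r)$ for every $l$. Lemma 3.7 then gives $\limsup_n|e_n^{(k)}|_{L^2}=O(r^2)$, and hence

$$\limsup_n|\delta_n^{(k)}-z_n|_{L^2}=O(r^2).$$

Since $\Pi z_n=\eta_n^{(k)}$, we have $\mathbb E\|z_n\|^2=4N_yr^2+\mathbb E|\Pi^\perp z_n|^2$. The vector $\Pi z_n$ is centered and independent of $\Pi^\perp z_n$. Therefore (3.12) yields

$$\mathbb E|\Pi^\perp z_{n+1}|_*^2\le(1-\tau/4)\,\mathbb E|\Pi^\perp z_n|_*^2+128X^2\tau^2N_yr^2.$$

It follows that $\mathbb E|\Pi^\perp z_n|^2\le4N_yC_0\tau r^2$, which proves the claim. ∎

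## 4. Two observation patterns

### 4.1. Comparatively dense observation

For separated patterns, the inflation may decrease with $\tau$. The error then tends to zero with $\tau$, even at a fixed noise level.

**Theorem 4.1 (Frequent observations).** *Consider add-proj with a separated pattern and a fixed initial ensemble with finite second moments. Let $r_0>0$. There are $\kappa\ge1$, $\tau_1\in(0,1/\kappa)$ and $C$, depending only on $J,\rho,m,r_0$, such that*

$$\limsup_{n\to\infty}\ \sup_{|u_0|\le\rho}\mathbb E|\delta_n^{(k)}|^2\le C\,\frac{\gamma^2r^2}{\tau}$$

*whenever $\tau\le\tau_1$, $r\le r_0$ and $\gamma\ge\kappa\tau$. In particular, $\alpha^2=\kappa\tau r^2/(1-\kappa\tau)$ gives the bound $C\kappa^2\tau r^2$.*

A large ensemble spread increases the gain and thereby admits more noise. To control this effect, we include the spread in the Lyapunov function. Define

$$\Delta_n^2=\sum_k|\delta_n^{(k)}|^2,\qquad \pi_n^2=\sum_k|\Pi\delta_n^{(k)}|^2,\qquad \mathcal V_n=\Delta_n^2+4m\sigma_n^2,$$

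where $\sigma_n^2$ is the trace of the sample covariance of $(\Pi v_n^{(k)})_k$. Hats denote the same quantities for the prediction ensemble, so $\widehat\sigma_n^2=\operatorname{tr}A_n$. Since $\sigma_n^2\le\pi_n^2/(m-1)$, we have $\mathcal V_n\le9\Delta_n^2$.

The next three lemmas treat the prediction step, the analysis step and large excursions. Their proofs are in Appendix B.

**Lemma 4.2.** *Let the pattern be separated, $|u|\le\rho$ and $\tau\le1/(200\rho^2)$. If $\tau|\delta|\le1/16$, then $\widehat\delta=\Psi(u+\delta)-\Psi(u)$ satisfies*

$$|\widehat\delta|^2\le(1-\tau/2)|\delta|^2+128\rho^2\tau|\Pi\widehat\delta|^2,\qquad |\widehat\delta-\delta|\le26\rho\tau|\delta|\,(1+|\Pi\widehat\delta|).$$

**Lemma 4.3.** *For add-proj,*

$$\mathbb E[\mathcal V_n\mid\mathcal F_{n-1}]\le\widehat{\mathcal V}_n-\gamma\widehat\pi_n^2-m\operatorname{tr}(G_nA_n)+42mN_y\gamma^2r^2.$$

**Lemma 4.4.** *Let $\Gamma=28m\rho^2+32mN_yr_0^2$. For add-proj with $r\le r_0$ and a fixed initial ensemble with finite second moments,*

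$$\limsup_n\ \sup_{|u_0|\le\rho}\mathbb E\big[\Delta_n^2\,1_{\{\tau\Delta_n^2>\Gamma\}}\big]\le C(J,m,r_0)\,\tau^2r^2.$$

*Proof of Theorem 4.1.* The constants $C_i$ below depend only on $J,\rho,m,r_0$. We omit indices: unhatted quantities refer to time $n-1$ and hatted ones to time $n$.

Suppose first that $\tau\Delta^2\le\Gamma$. For small $\tau_1$, Lemma 4.2 applies to every member. Since $\sigma$ is a seminorm of the ensemble of errors, we obtain $\widehat\sigma\le\sigma+26\rho\tau\Delta(1+\widehat\pi)$. Using $\widehat\sigma^2-\sigma^2\le2\widehat\sigma(\widehat\sigma-\sigma)$ gives

$$\widehat{\mathcal V}\le\mathcal V-\tfrac\tau2\Delta^2+128\rho^2\tau\widehat\pi^2+\mathcal I,\qquad \mathcal I=C_1\tau\widehat\sigma\Delta(1+\widehat\pi).$$

We bound $\mathcal I$ in two cases, using $\widehat\sigma\le\widehat\pi$.

- If $\widehat\sigma\le1$, then $\mathcal I\le2C_1\tau\Delta\widehat\pi\le\frac\tau4\Delta^2+C_2\tau\widehat\pi^2$.
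- If $\widehat\sigma>1$, the largest eigenvalue of $A_n$ is at least $\widehat\sigma^2/N_y$, so $\operatorname{tr}(G_nA_n)\ge\widehat\sigma^2/(N_y(1+N_yr_0^2))$. Since $\widehat\pi>1$, we get $\mathcal I\le2C_1\sqrt{\Gamma\tau}\,\widehat\sigma\widehat\pi\le\operatorname{tr}(G_nA_n)+C_2\tau\widehat\pi^2$.

Take $\kappa=128\rho^2+C_2$, and decrease $\tau_1$ so that $\kappa\tau_1<1$. Lemma 4.3 and $\mathcal V\le9\Delta^2$ now give

$$\mathbb E[\mathcal V_n\mid\mathcal F_{n-1}]\le(1-\tau/36)\mathcal V_{n-1}+42mN_y\gamma^2r^2.$$

If instead $\tau\Delta^2>\Gamma$, we use Lemma 4.3 and the bound $\widehat{\mathcal V}\le36\Delta^2$ from (2.3). Combining the two events yields

$$\mathbb E\mathcal V_n\le(1-\tau/36)\,\mathbb E\mathcal V_{n-1}+42mN_y\gamma^2r^2+36\,\mathbb E\big[\Delta_{n-1}^21_{\{\tau\Delta_{n-1}^2>\Gamma\}}\big].$$

Lemma 4.4 and $\tau\le\gamma$ complete the proof. ∎

The order $\tau r^2$ cannot be improved by another algorithm.

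**Proposition 4.5.** *Let $F\ge2$ and $r\le r_0$. There is $c=c(J,F,r_0)>0$ such that, for every pattern, every $n$ and every possibly randomized estimator $\widetilde u_n$ based on $y_1,\dots,y_n$,*

$$\sup_{|u_0|\le\rho}\mathbb E|\widetilde u_n-u_n|^2\ge c\,\tau r^2.$$

*Proof.* We use Le Cam's two-point argument. The linearization at the equilibrium $\bar u=F\mathbf 1$ has eigenvalues $-1+F(\zeta-\zeta^{-2})$, where $\zeta^J=1$. The root with argument $2\pi\lfloor J/4\rfloor/J\in[\pi/4,\pi/2]$ gives real part at least $F/\sqrt2-1>0$. By the unstable manifold theorem, there are $C_1,\nu>0$ and a nonconstant solution $\varphi$ on $(-\infty,0]$ with $|\varphi|\le\sqrt{2J}F$ and

$$|\varphi(s-t)-\bar u|\le C_1e^{-\nu t}|\varphi(s)-\bar u|\qquad(s\le0\le t).$$

For small $d>0$, choose $s$ with $|\varphi(s)-\bar u|=d$. Compare the true trajectories $u_i=\bar u$ and $u_i=\varphi(s-(n-i)\tau)$ for $0\le i\le n$. The Kullback–Leibler divergence between their observation laws is at most

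$$\frac{C_1^2d^2}{2r^2(1-e^{-2\nu\tau})}\le\frac{C_2d^2}{\tau r^2}.$$

Take $d^2=8c\tau r^2$, with $c$ so small that this $d$ is allowed and the divergence is at most $1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. The squared distances from any point to the two candidate states sum to at least $d^2/2$. The two risks therefore sum to at least $d^2/4$, and one of them is at least $c\tau r^2$. ∎

### 4.2. Comparatively sparse observation

Theorems 3.1 and 3.4 cover the $1/2$-pattern for odd $J$. For even $J$, the additional sensor cannot be omitted.

**Theorem 4.6 (The $1/2$-pattern for even $J$).** *Let $J$ be even and $F>2$. Suppose that exactly the odd sites are observed and that $u_0=F\mathbf 1$. There is $\tau_2>0$ such that, for $\tau\le\tau_2$, any fixed $\alpha$ and $m$, any initial ensemble and each of the three methods,*

$$\lim_{r\to0}\ r^{-2}\limsup_{n\to\infty}\max_k\mathbb E|\delta_n^{(k)}|^2=\infty.$$

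*Proof.* Choose $\zeta$ with $\zeta^J=1$ and $\operatorname{Re}\zeta^2\le-1/2$. Let $\Phi_e(x)$ and $\Phi_o(x)$ be the sums of $\zeta^{-j}x^j$ over even and odd $j$, respectively. The linearized equation $\dot x^j=-x^j+F(x^{j+1}-x^{j-2})$ gives

$$\dot\Phi_e=-(1+F\zeta^{-2})\Phi_e+F\zeta\Phi_o,$$

and the same equation with $e$ and $o$ exchanged. Hence the constant matrix $M=M_n$ satisfies $\Phi_e(Mx)=\chi\Phi_e(x)+\psi\Phi_o(x)$, where

$$\chi=e^{-\tau(1+F\zeta^{-2})}\cosh(\tau F\zeta),\qquad \psi=e^{-\tau(1+F\zeta^{-2})}\sinh(\tau F\zeta).$$

Since $F>2$, we have $|\chi|>1$ and $\psi\ne0$ for small $\tau$.

Suppose that the conclusion fails. Then, along a sequence $r\to0$, there are times $n_r$ and a constant $C_*$ such that $\max_k\mathbb E|\delta_n^{(k)}|^2\le C_*r^2$ for $n\ge n_r$. Fix $N\ge2$. By Lemma 3.7, $e^{(1)}_{n_r+l}/r\to0$ in probability for $1\le l\le N$. Iterating that lemma gives

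$$\Phi_e(\delta^{(1)}_{n_r+N})=\chi^{N-2}\psi\,\Phi_o(\eta^{(1)}_{n_r+1})+S_r+o_{\mathbb P}(r).$$

Here $S_r$ is a linear function of $\delta_{n_r}^{(1)}$ and of the noises at times $n_r+2,\dots,n_r+N$. It is therefore independent of $\eta^{(1)}_{n_r+1}$.

We have $\mathbb E|\Phi_o(\eta_n^{(1)})|^2=Jr^2$. Thus the real or the imaginary part of the first term is Gaussian with standard deviation at least $|\chi|^{N-2}|\psi|r$. With $b=2\sqrt{JC_*}$, it follows that

$$\limsup_{r\to0}\mathbb P\big(|\Phi_e(\delta^{(1)}_{n_r+N})|\le br\big)\le\frac{b+1}{|\chi|^{N-2}|\psi|}.$$

By Chebyshev's inequality, the same probability is at least $3/4$. This is a contradiction for large $N$. ∎

## 5. Conclusions

For small observation intervals, we have proved uniform-in-time accuracy of the PO method with $\lfloor J/2\rfloor+1$ sensors and no assumption on the ensemble trajectories. The projected method is unchanged, while the non-projected method uses an adaptive inflation. Under the $2/3$-pattern, the tuned projected method attains the order $\tau r^2$, which is optimal for $F\ge2$.

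Three limitations remain.

- The thresholds are conservative. For the sparsest patterns, $\tau_0$ is at least exponentially small in $J$, so the theorems do not cover the parameters of the experiments in [12].
- For constant inflation without projection and with Gaussian noise, we control the error only up to the time $T$. Proposition 3.5 rules out (3.3) for this method, but it does not decide whether the long-time mean squared error is finite.
- Theorem 4.6 concerns an equilibrium trajectory and fixed $\alpha$. In that regime, the cross-covariance of an accurate ensemble is negligible compared with the inflation. The theorem does not exclude accuracy through observed–unobserved information transfer when $\alpha$ is of order $r$ or smaller.

## Appendix A. Matrix calculations

**Lemma A.1.** *(i) If $G$ is symmetric and $0\preceq gI\preceq G\preceq I$, then*

$$|(I-G)x+Gy|^2\le(1-g)|x|^2+|y|^2.$$

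*(ii) If $A\succeq0$ has size $N_y$ and $G=I-r^2(A+(\alpha^2+r^2)I)^{-1}$, then*

$$4\operatorname{tr}[(I-G)^2A]+6r^2\operatorname{tr}G^2\le4\operatorname{tr}A-\operatorname{tr}(GA)+42N_y\gamma^2r^2.$$

*Proof.* For (i), diagonalize $G$ and use convexity of the square in each coordinate.

For (ii), let $a$ be an eigenvalue of $A$ and $\mu$ the corresponding eigenvalue of $G$. Since $r^2\mu=(1-\mu)(a+\alpha^2)$,

$$4\big((1-\mu)^2-1\big)a+6r^2\mu^2=-2\mu(1+\mu)a+6\mu(1-\mu)\alpha^2.$$

If $a\ge6\alpha^2$, the last term is at most $\mu a$. Otherwise $\mu\le7\gamma$ and $(1-\mu)\alpha^2\le\gamma r^2$, so it is at most $42\gamma^2r^2$. Summing over the eigenvalues proves (ii). ∎

## Appendix B. Proofs

*Proof of Lemma 2.1.* Energy conservation gives

$$\frac{d}{dt}|v|^2=-2|v|^2+2F\mathbf 1\cdot v\le-|v|^2+\rho^2,$$

which proves the first estimate. The terms linear in $s$ in the identity $(d+sw)\cdot\mathcal B(d+sw,d+sw)=0$ give

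$$d\cdot\big(\mathcal B(w,d)+\mathcal B(d,w)\big)=-w\cdot\mathcal B(d,d).$$

This proves the second formula in (2.2). The remaining claims follow from Gronwall's lemma and $e^{2\rho\tau}\le2$. ∎

*Proof of Lemma 3.2.* Put $x=v_n-w_n$. Lemma A.1(i) gives $|\Pi x|^2\le(1-g)|\Pi\widehat v_n|^2+\rho^2$. By Young's inequality,

$$|\Pi^\perp x|^2\le(1+\tau/2)|\Pi^\perp\widehat v_n|^2+\frac{6\epsilon_\tau^2}{\tau}\big(|\Pi\widehat v_n|^2+\rho^2\big).$$

Since $6\epsilon_\tau^2\le g\tau$, adding these estimates and using (2.2) yields

$$|x|^2\le e^{-\tau/2}|v_{n-1}|^2+4\rho^2\le e^{-\tau/2}|v_{n-1}|^2+(1-e^{-\tau/2})R^2.$$

By the triangle inequality in $\mathbb R^2$, this implies $(|x|-R)_+\le e^{-\tau/4}(|v_{n-1}|-R)_+$. Iteration proves (3.6).

Now let $w_n\equiv0$. By (3.6), $|v_n|\le2R$ after a number of steps depending only on $Q,\rho,\tau$. The ball of radius $2R$ is forward invariant under the flow, and the speed there is at most $8R^2+2R+\rho\le9R^2$. Hence

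$$|\Psi_t(v)-v|\le9R^2\tau=144\rho^2\qquad(|v|\le2R,\ 0\le t\le\tau).\tag{B.1}$$

From that time on, $|\Pi v_n|\le(1-g)|\Pi v_{n-1}|+145\rho^2$. Iterating this inequality proves (3.7). ∎

*Proof of Lemma 3.3.* Let $v(t),u(t)$ be the two solutions, and write $\delta=v-u=p+q$ with $p=\Pi\delta$. Then

$$\dot\delta=-\delta+\mathcal B(\delta,v)+\mathcal B(u,\delta).$$

On $[0,\tau]$, estimate (2.3) gives $|\dot\delta|\le5R|\delta(t)|\le10R|\delta(0)|$. Since $|\delta(0)|\le(2X)^h(a+b)$, we obtain $|p(t)|\le\bar a$. Also, (B.1) gives $|\Pi v(t)|\le X$.

For $j\in\mathcal U$, both neighbors of $j$ are observed. Therefore

$$\dot q^j=-q^j-v^{j-1}q^{j-2}+f^j,\qquad f^j=(p^{j+1}-p^{j-2})v^{j-1}+(u^{j+1}-u^{j-2})p^{j-1}.$$

We have $|f|_*\le(2X+2\rho)|p|\le4X\bar a$. The term $v^{j-1}q^{j-2}$ vanishes unless $j-2\in\mathcal U$, and in that case $h(j)=h(j-2)+1$. The vector of these terms thus has $*$-norm at most $X(2X)^{-1}|q|_*=|q|_*/2$. Consequently,

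$$\frac12\frac{d}{dt}|q|_*^2\le-\frac12|q|_*^2+4X\bar a\,|q|_*.$$

Integrating over $[0,\tau]$ proves (3.8). ∎

*Proof of Lemma 3.7.* We omit the member index. By (2.4),

$$e_n=\Pi^\perp(\widehat\delta_n-M_n\delta_{n-1})+(G_n-I+L_n)(\eta_n-\Pi\widehat\delta_n).$$

The difference between the nonlinear and linearized errors solves the linearized equation with zero initial value and forcing $\mathcal B(\delta(t),\delta(t))$. By (2.3), this forcing has norm at most $8d^2$, and the linear propagator has norm at most $2$. The first term is thus at most $16\tau d^2\le4d^2$. For the second term, (2.5) gives $|G_n-I+L_n|\le(r^2+8d^2)/\alpha^2$, and (2.3) gives $|\widehat\delta_n|\le2d$. ∎

*Proof of Lemma 4.2.* Write $\delta(t)=p(t)+q(t)$ as above, with $\delta(0)=\delta$. Separation implies $\mathcal B(q,q)=0$, so $|\mathcal B(\delta(t),\delta(t))|\le4|p(t)||\delta(t)|$. Let $p_*=\max_{0\le t\le\tau}|p(t)|$. By (2.3),

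$$|\dot\delta(t)|\le2|\delta|(5\rho+4p_*).\tag{B.2}$$

Integrating backward from $\tau$ and using $8\tau|\delta|\le1/2$, we find

$$p_*\le2|\Pi\widehat\delta|+20\rho\tau|\delta|\le2|\Pi\widehat\delta|+2\rho.$$

Substitution into (B.2) proves the second claim. For the first, (2.2) gives $\frac{d}{dt}|\delta(t)|^2\le-|\delta(t)|^2+16\rho^2p_*^2$. Hence

$$|\widehat\delta|^2\le(e^{-\tau}+12800\rho^4\tau^3)|\delta|^2+128\rho^2\tau|\Pi\widehat\delta|^2.$$

The first coefficient is at most $1-\tau/2$ when $\tau\le1/(200\rho^2)$. ∎

*Proof of Lemma 4.3.* The gain and the prediction ensemble are $\mathcal F_{n-1}$-measurable. Thus (2.4) gives

$$\mathbb E[\Delta_n^2\mid\mathcal F_{n-1}]\le\widehat\Delta_n^2-\gamma\widehat\pi_n^2+2mr^2\operatorname{tr}G_n^2.$$

The common noise $\xi_n$ does not affect the spread, so

$$\mathbb E[\sigma_n^2\mid\mathcal F_{n-1}]=\operatorname{tr}[(I-G_n)^2A_n]+r^2\operatorname{tr}G_n^2.$$

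Add $4m$ times the second formula to the first and apply Lemma A.1(ii). ∎

*Proof of Lemma 4.4.* Lemma A.1(i) and (2.2) give

$$|v_n^{(k)}|^2\le e^{-\tau}|v_{n-1}^{(k)}|^2+3\rho^2+2|\eta_n^{(k)}|^2.$$

Hence $\tau\Delta_n^2\le Z_n+14m\rho^2+Y_n$, where

$$Z_n=2e^{-n\tau}\sum_k|v_0^{(k)}|^2,\qquad Y_n=4\tau\sum_{i=1}^ne^{-(n-i)\tau}\sum_k|\eta_i^{(k)}|^2.$$

Neither variable depends on $u_0$. We have $\mathbb EZ_n\to0$ and $\mathbb EY_n\le16mN_yr^2$.

For independent centered variables $X_i$, the Marcinkiewicz–Zygmund inequality gives $|\sum_iX_i|_{L^6}^2\le C\sum_i|X_i|_{L^6}^2$. Applied to the sum over $i$, it shows that $Y_n'=|Y_n-\mathbb EY_n|$ satisfies $\mathbb E(Y_n')^6\le C\tau^3r^{12}$.

Now $\tau\Delta_n^2\le\Gamma/2+Z_n+Y_n'$. On the event $\tau\Delta_n^2>\Gamma$, we thus have $Z_n+Y_n'>\Gamma/2\ge2$, and so

$$\tau\Delta_n^2\le4\max\{Z_n,Y_n'\}\le4Z_n+4(Y_n')^6.$$

Taking expectations, dividing by $\tau$ and using $r\le r_0$ completes the proof. ∎
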